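# THE COST OF MERGE ORDER IN FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fine-tuned adapters can be merged one at a time by aligning each to the running average with a parameter symmetry. We determine how much the order can cost, relative to the smallest possible sum of squared matching distances. For $N$ LoRA adapters of any fixed rank, the worst ratio is $(4+o(1))N/\log N$. Adapters can converge to a limit while their merge loses an entire direction of that limit, and we find the sharp threshold for this failure. For prefixes of length at least three, the worst ratio is $\Theta(N)$. A uniformly random order reduces the expected ratio to at most $\sinh(\pi)/\pi+o(1)\approx3.68$ for every method.

## 1 INTRODUCTION

Independently trained adapters need not use the same coordinates, even when they implement similar functions. Anonymous (2026) characterizes this freedom for LoRA, prefix tuning, and prompt tuning, and gives a matching algorithm for each. A matching is optimal for the pair to which it is applied. When many adapters are merged, each matching also changes the target of all later ones. We ask whether the errors of this process are corrected as more adapters arrive, or whether a bad order can sustain them.

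**Sequential Merging.** The *LMC-LoRA dynamic* method of Anonymous (2026) matches each incoming adapter to the running merge and then averages. That paper observes that the output can depend on the order, and finds little variation over several random orders. It gives no guarantee for either fixed or random orders. Zheng et al. (2026) also use orthogonal matching for LoRA fusion.

**Averaging up to Symmetry.** Joint orthogonal alignment is the generalized Procrustes problem (Gower, 1975). The running merge is an inductive mean, studied by Sturm (2003) in spaces of nonpositive curvature. Our quotient spaces have nonnegative curvature. In that setting, gradient methods for barycenters were analyzed by Zemel & Panaretos (2019) and Chewi et al. (2020). Their results concern full passes over the inputs or independent samples, under regularity assumptions.

**Approximation Guarantees.** The closest earlier work is von Lindheim (2022). For uniform measures on $p$ points, his greedy algorithm for multi-marginal optimal transport is sequential merging with permutation matching. He proves a ratio of $O(N^2)$ for a fixed order and $O(N)$ in expectation for a random order, and constructs an example with ratio $\Omega(N)$.

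**Contribution.** We determine the worst-order ratio for all three fine-tuning methods. For LoRA we obtain its leading constant and a sharp convergence threshold. For permutation matching we improve the two upper bounds above to the optimal orders $O(N)$ and $O(1)$. Section 2 defines the schedule and its cost. Sections 3, 4, and 5 treat the three methods in turn, and Section 6 treats random orders.

## 2 PRELIMINARIES

**Sequential merging.** Let a compact group $G$ act by linear isometries on a Euclidean parameter space. The matching distance
$$\operatorname{dist}(\theta,\theta')=\min_{g\in G}\|\theta-g\theta'\|$$
satisfies the triangle inequality. Given $\theta_1,\dots,\theta_N$, put $m_1=x_1=\theta_1$. For $i\ge2$, let
$$x_i\in\arg\min_{x\in G\theta_i}\|x-m_{i-1}\|,\qquad m_i=\Big(1-\frac1i\Big)m_{i-1}+\frac1i\,x_i. \tag{1}$$
The output $m_N$ is the mean of $x_1,\dots,x_N$.

**Cost of a merge.** We sum the matching objective over the inputs:
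$$F(m)=\sum_{i=1}^N\operatorname{dist}(m,\theta_i)^2,\qquad F_*=\min_m F(m).$$
The *worst-order ratio* $\Gamma_N$ is the supremum of $F(m_N)/F_*$ over all input sequences with $F_*>0$ and all ways of breaking ties in (1).

**Remark.** Define the dispersion of the aligned inputs by
$$s_i^2=\frac1i\sum_{j\le i}\|x_j-m_i\|^2.$$
Then $F(m_N)\le Ns_N^2$. All our upper bounds hold for the larger quantity $Ns_N^2$, which for permutations is the multi-marginal transport cost up to normalization.

Matrix norms and inner products are Frobenius unless marked otherwise, $\|\cdot\|_*$ is the nuclear norm, and logarithms are natural. Appendix A contains the proofs.

## 3 LOW-RANK ADAPTATION

**Formulation.** For $1\le r\le d$, stack the factors of an update $BA$ as
$$\theta=\begin{bmatrix}B\\A^\top\end{bmatrix}\in\mathbb R^{2d\times r}.$$
The group $\mathrm O(r)$ acts by $\theta\mapsto\theta U$ and preserves $BA$. With this action, (1) is exactly LMC-LoRA dynamic on one projection. Different projections are matched separately and their costs add, so the ratio for one projection is also the ratio for a whole rank-$r$ adapter.

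**Worst-order characterization.**

**Theorem 3.1 (Cost of merge order for LoRA).** *For all $1\le r\le d$ and $N\ge2$,*
$$\Gamma_N\le\frac{76\,N}{\log((N+1)/2)}.$$
*For each fixed rank $r$, uniformly in $d$,*
$$\Gamma_N=(4+o(1))\frac{N}{\log N}\qquad(N\to\infty).$$

Aligning to a fixed anchor does not give this logarithmic saving. At rank one, take the anchor $(0,1)$ and the remaining inputs $(1,\pm1/N)$ with alternating signs. Their aligned mean is $O(1/N)$ and $F_*\le2+1/N$, so the ratio is at least $(1/2-o(1))N$.

The constant $4$ determines when merging recovers the limit of a convergent sequence.

**Theorem 3.2 (Convergence threshold for LoRA merging).** *Let $c\in\mathbb R^{2d\times r}$ have rank $r$ and smallest singular value $\sigma$.*

1. *If $\limsup_{i}\sqrt i\,\operatorname{dist}(\theta_i,c)<\sigma/2$, then $\operatorname{dist}(m_i,c)\to0$.*
2. *There is a sequence with $\sqrt i\,\|\theta_i-c\|\to\sigma/2$ for which every matching is unique and $m_i$ converges to a matrix of rank $r-1$.*

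At rank one, the input updates can therefore converge to a nonzero matrix while the merged update converges to zero. The merge then tends to the pretrained model. The failure does not rely on ties or on degenerate factors. Every Procrustes matrix in the construction is invertible, so each finite example is stable under small perturbations.

In the construction, the running sum acquires a component orthogonal to $c$. Small deviations of later inputs correlate with this component and decide their matching signs. Those signs cancel the common signal and enlarge the orthogonal component. The upper bound shows that sustaining any error in this way has a cost at every time scale.

## 4 PREFIX TUNING

**Formulation.** In each of $n$ heads, a prefix consists of $p$ key–value rows in $\mathbb R^{2d_h}$, where $d_h$ is the head dimension. The group $(S_p)^n$ permutes the rows within each head. With rotary positional encoding (RoPE), Anonymous (2026) matches the rotated keys. This is a fixed linear isometry of the parameter space, so it does not affect the analysis of (1).

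**Worst-order characterization.**

**Theorem 4.1 (Cost of merge order for prefixes).** *Every action in Section 2 satisfies $\Gamma_N\le9N$. For prefix tuning, with or without RoPE:*

1. *If $p=1$, then $\Gamma_N=1$.*
2. *If $p=2$, then $\Gamma_N=(4+o(1))N/\log N$.*
3. *If $p\ge3$, then $\Gamma_N\ge(3/16-o(1))N$, and hence $\Gamma_N=\Theta(N)$.*

*For $p\ge3$, there are a prefix $c$ and inputs with $\operatorname{dist}(\theta_i,c)=O(1/i)$ such that $\operatorname{dist}(m_i,c)$ has a positive limit.*

The lower bound is modeled on the example of von Lindheim (2022). Our version uses regular polygons and shows that three points suffice. By Theorem 3.2, convergence at rate $1/i$ to a full-rank LoRA adapter can never produce this failure.

## 5 PROMPT TUNING

**Formulation.** A prompt is a matrix in $\mathbb R^{p\times d}$, where we take $d\ge2$. Its symmetry group permutes rows whose positions have equal rotary matrices (Anonymous, 2026, Theorem 5.1). Let $q$ be the size of the largest such class of positions. Standard attention has $q=p$.

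**Worst-order characterization.**

**Theorem 5.1 (Cost of merge order for prompts).** *The conclusions of Theorem 4.1 hold for prompt tuning with $q$ in place of $p$.*

When all rotary matrices are distinct, $q=1$ and (1) is ordinary averaging.

## 6 RANDOM MERGE ORDER

Now shuffle the inputs uniformly before running (1). Ties may be broken by any rule depending on the running merge and the incoming input.

**Theorem 6.1 (Cost of a random order).** *For every action in Section 2 and every collection of $N\ge2$ inputs,*
$$\mathbb E\,F(m_N)\le\frac{\sinh\pi}{\pi}\exp\!\Big(\frac{4(1+\log N)}{N}\Big)F_*.$$

No assumption on rank, dimension, or conditioning is needed. For any $c$, the triangle inequality gives $N\operatorname{dist}(m_N,c)^2\le2F(m_N)+2F(c)$, so
$$\mathbb E\operatorname{dist}(m_N,c)^2=O(F(c)/N).$$
Thus shuffling the first $N$ inputs of Theorem 3.2(2) reduces their squared error from about $\sigma^2$ to $O(\sigma^2\log N/N)$ in expectation. Tests on random orders can miss the worst-order behavior entirely.

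## 7 CONCLUSION

The worst merge order costs a factor of $(4+o(1))N/\log N$ for LoRA of fixed rank, and $\Theta(N)$ once three rows can be permuted. Shuffling gives a constant expected factor without additional matchings. These results concern the matching objective and equal weights. They do not bound task accuracy or cover interpolation weights chosen on validation data. The optimal constants for permutations and for random orders remain open, as does the leading LoRA constant when the rank grows with $N$.

## REFERENCES

Anonymous. Parameter-space symmetry in fine-tuning. Under review at ICLR 2027, 2026.

Sinho Chewi, Tyler Maunu, Philippe Rigollet, and Austin J. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. In *Conference on Learning Theory*, 2020.

John C. Gower. Generalized Procrustes analysis. *Psychometrika*, 40:33–51, 1975.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

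Ren-Cang Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 37:67–75, 1997.

Karl-Theodor Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390, 2003.

Johannes von Lindheim. Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters. *arXiv:2202.00954*, 2022.

Yoav Zemel and Victor M. Panaretos. Fréchet means and Procrustes analysis in Wasserstein space. *Bernoulli*, 25:932–976, 2019.

Zaiyi Zheng, Binchi Zhang, Liang Wu, and Jundong Li. Exploiting symmetry in low-rank decomposition for LoRA fusion. *arXiv:2612.05001*, 2026.

## A APPENDIX

### A.1 ESTIMATES FOR AN ARBITRARY GROUP

The schedule commutes with scaling. To prove $s_N^2\le C\,F(c)$ for all $c$, and hence $\Gamma_N\le CN$, it suffices to prove $s_N^2\le C$ whenever $F(c)\le1$. Fix such a point $c$ and write
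$$\delta_i=\operatorname{dist}(\theta_i,c),\qquad e_i=\operatorname{dist}(m_i,c).$$
For $i\ge2$, also write
$$\eta_i=\frac1{i-1}\sum_{j<i}\delta_j,\qquad \rho_i=\delta_i+\eta_i,\qquad \ell_i=\|x_i-m_{i-1}\|.$$
Hardy's inequality (Hardy et al., 1934) states that $\sum_k\big(\frac1k\sum_{j\le k}a_j\big)^2\le4\sum_k a_k^2$. Together with Cauchy–Schwarz, it gives
$$\sum_{i=2}^N\delta_i\eta_i\le2,\qquad\sum_{i=2}^N\rho_i^2\le9,\qquad\eta_{i+1}\le i^{-1/2}. \tag{2}$$
Averaging $e_i\le\|m_i-x_j\|+\delta_j$ over $j\le i$ gives the first inequality below. The second follows because $\ell_i=\operatorname{dist}(m_{i-1},\theta_i)$:
$$e_i\le s_i+\eta_{i+1},\qquad \ell_i\le e_{i-1}+\delta_i\le s_{i-1}+\rho_i. \tag{3}$$

The first lemma shows that a large final dispersion requires an error over a long range of earlier steps.

**Lemma A.1 (Slow growth of dispersion).** *We have $s_i\le3$ for every $i\le N$. For $1\le T<N$,*
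$$s_N^2\log\frac{N+1}{T+1}\le\sum_{i=T+1}^N\frac{e_{i-1}^2}{i}+s_T^2+\frac{63}{\sqrt T}. \tag{4}$$

*Proof.* The update formula for a variance is
$$s_i^2-s_{i-1}^2=-\frac{s_{i-1}^2}{i}+\frac{i-1}{i^2}\ell_i^2. \tag{5}$$
By (3),
$$s_i^2-s_{i-1}^2\le-\frac{s_{i-1}^2}{i^2}+\frac{i-1}{i^2}\big(2s_{i-1}\rho_i+\rho_i^2\big). \tag{6}$$
The maximum of the right side over $s_{i-1}$ is $(1-1/i)\rho_i^2$. Since $s_1=0$, (2) gives $s_i^2\le9$. In particular, $e_i\le4$.

Now drop the negative term in (6) and use $s_{i-1}\le3$. Since $\sum_{i>j}i^{-2}\le1/j$, Cauchy–Schwarz gives
$$s_N^2\le s_j^2+\sum_{i=j+1}^N\frac{6\rho_i+\rho_i^2}{i}\le s_j^2+\frac{27}{\sqrt j}.$$
Divide by $j+1$ and sum over $T\le j<N$. Using $\frac1{(j+1)\sqrt j}\le\frac2{\sqrt j}-\frac2{\sqrt{j+1}}$, we obtain
$$s_N^2\log\frac{N+1}{T+1}\le\sum_{i=T+1}^N\frac{s_{i-1}^2}{i}+\frac{54}{\sqrt T}.$$
By (5), the sum on the right is at most $s_T^2+\sum_{i=T+1}^N\ell_i^2/i$. Finally, $\ell_i^2\le e_{i-1}^2+8\delta_i+\delta_i^2$ and $\sum_{i>T}(8\delta_i+\delta_i^2)/i\le9/\sqrt T$. This proves (4). □

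### A.2 LORA

We work with $\mathrm O(r)$ acting on $\mathbb R^{D\times r}$ for any $D>r$. LoRA is the case $D=2d$. By the singular value decomposition,
$$\max_{U\in\mathrm O(r)}\langle m,xU\rangle=\|m^\top x\|_*.$$
The identity attains this maximum exactly when $m^\top x$ is symmetric positive semidefinite. If $m^\top x$ is invertible, the maximizer is unique and depends continuously on $(m,x)$.

**Lemma A.2 (Rigidity of orthogonal matching).** *Suppose that $H=m^\top x$ is symmetric positive semidefinite and that $m=xK+Y$, where $\|K\|_{\rm op}\le1$. Then, for every $U\in\mathrm O(r)$,*
$$\|m(I-U)\|\le\sqrt{2\langle m,x(I-U)\rangle}+2\|Y\|.$$

*Proof.* First assume that $m=Mx$ for a symmetric positive semidefinite matrix $M$. Using spectral calculus, split $m=m'+m''$ with
$$m'=\min(M,1)\,x,\qquad m''=(M-I)_+\,x.$$
Since $\min(\lambda,1)^2\le\lambda$ for $\lambda\ge0$, and $x^\top Mx=H$,
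$$\|m'(I-U)\|^2\le\operatorname{tr}\big((I-U)^\top H(I-U)\big)=2\langle m,x(I-U)\rangle.$$
If $v$ is a unit eigenvector of $M$ with eigenvalue $\lambda$, then
$$\lambda\|v^\top x\|=\|v^\top m\|\le\|v^\top x\|+\|v^\top Y\|.$$
Hence $\|v^\top m''\|\le\|v^\top Y\|$. Summing squares over an orthonormal eigenbasis gives $\|m''\|\le\|Y\|$. The claim follows from $\|I-U\|_{\rm op}\le2$.

In general, put $x_\nu=x+\nu m$ for $\nu>0$. The matrix $H_\nu=m^\top x_\nu=H+\nu m^\top m$ is positive semidefinite. Its kernel is $\ker m$, because $H=x^\top m$. Thus $M=mH_\nu^+m^\top$, with $H_\nu^+$ the pseudoinverse, satisfies $Mx_\nu=m$. Apply the first case to $m=x_\nu K+(Y-\nu mK)$ and let $\nu\to0$. □

**One step of the schedule.** Fix $i\ge2$. Abbreviate $m=m_{i-1}$, $x=x_i$, $e=e_{i-1}$, and $t=1/i$, and drop the index from $\delta_i,\eta_i,\rho_i$. Choose $c'$ in the orbit of $c$ with
$$x=c'+\Delta,\qquad\|\Delta\|=\delta.$$
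Each earlier $x_j$ is within $\delta_j$ of some $c'U_j$ with $U_j\in\mathrm O(r)$. Averaging gives
$$m=c'K+Y,\qquad\|K\|_{\rm op}\le1,\qquad\|Y\|\le\eta. \tag{7}$$
In particular, $\|m-xK\|\le\rho$. Since $x$ is optimally matched to $m$, Lemma A.2 applies.

For $U\in\mathrm O(r)$, put $w(U)=\|m(I-U)\|=\|m(I-U^\top)\|$. Then
$$\langle m,c'(U-I)\rangle=\langle m,\Delta(I-U)\rangle-\langle m,x(I-U)\rangle\le\delta\,w(U)-\tfrac12\big(w(U)-2\rho\big)_+^2. \tag{8}$$
The right side is at most $2\delta\rho+\delta^2/2$. The maximum of the left side is $(\|m-c'\|^2-e^2)/2$. Consequently,
$$\|m-c'\|^2\le e^2+4\delta\eta+5\delta^2. \tag{9}$$
We will also use the following consequence of (1), valid for every $U$:
$$e_i\le(1-t)\|m-c'U\|+t\|x-c'U\|. \tag{10}$$

To obtain the leading constant, we must remove the term $5\delta^2$ from (9). We use a multiplicative perturbation bound of Li (1997), whose short proof we include.

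**Lemma A.3 (Perturbation of a polar factor).** *If $H$ is symmetric positive semidefinite and $W$ is invertible, some $U\in\mathrm O(r)$ satisfies*
$$\operatorname{tr}(HWU)=\|HW\|_*,\qquad\|U-I\|\le\|I-W\|+\|I-W^{-1}\|.$$

*Proof.* By compactness of $\mathrm O(r)$, it suffices to treat positive definite $H$. Choose $U$ so that $H'=HWU$ is symmetric positive definite. Then $H=W^{-\top}UH'$, and therefore
$$H(U-I)+(U-I)H'=H(I-W)U+(I-W^{-\top})UH'.$$
Use an eigenbasis of $H$ on the left and one of $H'$ on the right. Each entry of $U-I$ is a convex combination of the corresponding entries of $(I-W)U$ and $(I-W^{-\top})U$. The bound follows. □

Fix $0<\varepsilon\le1/40$. Call step $i$ *exceptional* if $c$ has a singular value in $(\varepsilon\delta_i,\delta_i/\varepsilon]$. Constants in $O_r(\cdot)$ depend only on $r$.

**Lemma A.4 (Refined matching estimate).** *At every nonexceptional step, some $U\in\mathrm O(r)$ satisfies*
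$$\|m-c'U\|^2\le e^2+4\delta\eta+O_r(\varepsilon\rho^2),\qquad\|x-c'U\|\le3\varepsilon e+O_r(\rho).$$

*Proof.* Let $P$ project onto the left singular vectors of $c'$ with singular values greater than $\delta/\varepsilon$. Set $\Xi=(c')^+P\Delta$. Then $\|\Xi\|\le\varepsilon$ and
$$x=c'(I+\Xi)+(I-P)\Delta.$$
The remaining singular values are at most $\varepsilon\delta$. Hence (7) gives $\|(I-P)m\|\le\eta+\sqrt r\,\varepsilon\delta$.

Put $H=m^\top x$, $W=(I+\Xi)^{-1}$, and $E=m^\top(I-P)\Delta W$. Since $\|W\|_{\rm op}\le1+2\varepsilon$,
$$m^\top c'=HW-E,\qquad\|E\|_*\le(1+2\varepsilon)\,\delta\,(\eta+\sqrt r\,\varepsilon\delta)\le\delta\eta+O_r(\varepsilon\rho^2).$$
Take $U$ from Lemma A.3. It satisfies $\|U-I\|\le3\varepsilon$ and
$$\langle m,c'U\rangle\ge\|HW\|_*-\|E\|_*\ge\|m^\top c'\|_*-2\|E\|_*.$$
Thus $\|m-c'U\|^2\le e^2+4\|E\|_*$, which is the first assertion.

The same inequality gives $\langle m,c'(U-I)\rangle\ge-2\|E\|_*$. By (8),
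$$\tfrac12\big(w(U)-2\rho\big)_+^2\le\rho\,w(U)+O_r(\rho^2),$$
so $w(U)=O_r(\rho)$. Using (9), we conclude that
$$\|x-c'U\|\le\delta+w(U)+\|(c'-m)(I-U)\|\le3\varepsilon e+O_r(\rho).\qquad\square$$

The next construction supplies both lower bounds.

**Lemma A.5 (Sustained cancellation).** *Let $c$ have rank $r$ and smallest singular value $\sigma$. There are inputs with*
$$\|\theta_1-c\|^2=\frac{17\sigma^2}{4},\qquad\|\theta_i-c\|=\frac{\sigma}{2\sqrt{i-1}}\quad(i\ge2)$$
*such that every $m_{i-1}^\top\theta_i$ is invertible and $m_i$ is within $O(\sigma/\sqrt i)$ of a fixed matrix of rank $r-1$.*

*Proof.* After a common right rotation, $c$ has orthogonal columns $\sigma u,c_2,\dots,c_r$, with $\|u\|=1$. Since $D>r$, there is a unit vector $u'$ orthogonal to all of them. Give every input the last $r-1$ columns of $c$. In the basis $(\sigma u,\sigma u')$, let the first columns be
$$v_1=(\tfrac12,2),\qquad v_i=\big(1,(-1)^{i-1}b_i\big),\qquad b_i=\frac1{2\sqrt{i-1}}\quad(i\ge2).$$
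Put $y_i=2+\sum_{j=2}^ib_j$. Comparison with an integral gives $\sqrt i<y_i\le2+\sqrt i$.

We claim that $m_i$ retains the last $r-1$ columns and that the first column of $im_i$ is $((-1)^{i-1}/2,\ y_i)$. This holds for $i=1$. If it holds for $i-1$, then $m_{i-1}^\top\theta_i$ is diagonal and its last $r-1$ diagonal entries are positive. Its first entry is
$$\frac{\sigma^2}{i-1}(-1)^{i-1}\Big(y_{i-1}b_i-\frac12\Big),$$
and $y_{i-1}b_i>1/2$. The unique matching therefore multiplies the first column by $(-1)^{i-1}$ and fixes the others. Adding $((-1)^{i-1},b_i)$ to the running sum proves the claim. The first column of $m_i$ thus has norm $O(\sigma/\sqrt i)$. □

**Proof of Theorem 3.1.**

*Uniform upper bound.* Assume $F(c)\le1$. Take $U=I$ in (10). Convexity of the square and (9) give
$$e_i^2\le(1-1/i)e_{i-1}^2+4\delta_i\eta_i+5\delta_i^2.$$
Sum over $i$, using $e_1=\delta_1$ and (2). This yields $\sum_{i=2}^Ne_{i-1}^2/i\le13$. Equation (4) with $T=1$ gives
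$$s_N^2\le\frac{76}{\log((N+1)/2)},$$
which proves the first assertion. Applying this bound to each initial segment and using (3), we also obtain
$$\bar e_T:=\max_{T\le i\le N}e_i=O\big((\log T)^{-1/2}\big),\qquad s_T=O\big((\log T)^{-1/2}\big) \tag{11}$$
for $T\ge2$, with absolute constants.

*Leading constant.* Let $\varepsilon^{-2}\le T<i\le N$, so that $t\le\varepsilon^2$. Write $a=\|m-c'U\|$ and $\zeta=\|x-c'U\|$. Squaring (10) and using $2a\zeta\le\varepsilon a^2+\zeta^2/\varepsilon$ gives
$$e_i^2\le(1-2t+2\varepsilon t)a^2+\frac{2t}{\varepsilon}\zeta^2.$$
The coefficient of $a^2$ lies in $[0,1]$. At a nonexceptional step, Lemma A.4 therefore gives
$$e_i^2\le\big(1-(2-38\varepsilon)t\big)e^2+4\delta\eta+O_r(\varepsilon\rho^2). \tag{12}$$

At an exceptional step, $U=I$ and (9) give (12) with an extra term $5\delta^2$. Alternatively, $e_i\le e+t\ell_i\le e+t(e+\delta)$ gives
$$e_i^2\le(1-2t)e^2+5t(e+\delta)^2.$$
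The extra term in (12) can thus be taken to be
$$5\min\{\delta^2,\ t(e+\delta)^2\}\le\frac{5\delta(e+\delta)}{\sqrt i}. \tag{13}$$

Let $J$ be the set of steps made exceptional by one singular value $\lambda>0$. For $i\in J$, we have $\varepsilon\lambda\le\delta_i<\lambda/\varepsilon$. Since $\sum_i\delta_i^2\le1$, it follows that $|J|\le(\varepsilon\lambda)^{-2}$. Hence
$$\sum_{i\in J}\frac{\delta_i}{\sqrt i}\le\frac\lambda\varepsilon\cdot2\sqrt{|J|}\le\frac2{\varepsilon^2}.$$
There are at most $r$ such singular values. The terms (13) with $i>T$ therefore sum to at most $10r\varepsilon^{-2}\bar e_T+5/\sqrt T$.

Summing (12) with these corrections and applying (2), we get
$$(2-38\varepsilon)\sum_{i=T+1}^N\frac{e_{i-1}^2}{i}\le8+O_r(\varepsilon)+\bar e_T^{\,2}+\frac{10r\,\bar e_T}{\varepsilon^2}+\frac5{\sqrt T}.$$
Substitute this into (4) and use (11). Let $N\to\infty$, then $T\to\infty$, and finally $\varepsilon\to0$. We obtain $s_N^2\log N\le4+o(1)$, uniformly over the inputs and $D$.

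*Lower bound.* The inputs of Lemma A.5 satisfy $F_*\le F(c)\le\sigma^2(18+\log N)/4$. Every matrix of rank $r-1$ is at distance at least $\sigma$ from the orbit of $c$. By the triangle inequality in $\mathbb R^N$,
$$\sqrt{F(m_N)}\ge\sqrt N\,\operatorname{dist}(m_N,c)-\sqrt{F(c)}. \tag{14}$$
Thus $F(m_N)\ge(1-o(1))\sigma^2N$. The inputs do not lie in one orbit, so $F_*>0$. This gives $\Gamma_N\ge(4-o(1))N/\log N$. □

**Proof of Theorem 3.2.** Part 2 is Lemma A.5. For part 1, use the notation of Appendix A.1 without normalizing $F(c)$, and let $\kappa=\limsup_i\sqrt i\,\delta_i<\sigma/2$. The first $N$ inputs satisfy $F(c)\le(\kappa^2+o(1))\log N$. The upper bound just proved and (3) give
$$e_N\le s_N+\sqrt{F(c)/N}\le2\kappa+o(1).$$
Choose $\sigma'\in(2\kappa,\sigma)$. Eventually all merges lie in the compact set $\mathcal K=\{m:\operatorname{dist}(m,c)\le\sigma'\}$.

For $m\in\mathcal K$, write $m=cU+E$ with $U$ orthogonal and $\|E\|\le\sigma'$. Then $c^\top m=c^\top c\,(U+c^+E)$ is invertible, because $\|c^+E\|_{\rm op}<1$. Matching is therefore unique and uniformly continuous on a neighborhood of $\mathcal K\times\{c\}$.

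Let $c^{(i)}$ be the point in the orbit of $c$ nearest to $m_{i-1}$. Since $\delta_i\to0$, uniform continuity gives $\|x_i-c^{(i)}\|\to0$. By (1),
$$i\,e_i\le(i-1)e_{i-1}+\|x_i-c^{(i)}\|.$$
Summing and dividing by $i$ proves $e_i\to0$. □

### A.3 PREFIX AND PROMPT TUNING

**Proof of Theorems 4.1 and 5.1.** Lemma A.1 gives $Ns_N^2\le9NF_*$ for every action.

For a product group acting on an orthogonal direct sum, the schedule runs separately on the summands. The quantities $F$, $F_*$, and $s_N^2$ add. The ratio of the product is therefore the largest ratio of its factors, with the lower bound obtained by setting the other components to zero. Both theorems reduce to $S_p$ permuting $p$ rows in $\mathbb R^k$, where $k\ge2$.

For $p=1$, the mean minimizes $F$. For $p=2$, pass to the sum and difference of the rows, each divided by $\sqrt2$. The action is trivial on the sum and is $\mathrm O(1)$ on the difference. Appendix A.2 applies with $r=1$ and $D=k$.

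Let $p\ge3$. Fix a plane in $\mathbb R^k$, and let $\Omega$ be its rotation by $2\pi/p$. For $z$ in this plane, define the regular polygon
$$\theta(z)=(z,\Omega z,\dots,\Omega^{p-1}z).$$
This map is linear in $z$. A cyclic shift matches every vertex of one such polygon to a nearest vertex of another, so
$$\operatorname{dist}(\theta(z),\theta(z'))^2=p\min_j\|z-\Omega^jz'\|^2.$$
For nonzero $z,z'$ at an angle smaller than $\pi/p$, the identity is the unique optimal permutation.

Set $L=\cot(\pi/p)$ and define
$$a_i=\frac{i}{2(i+4)},\qquad\alpha_i=a_i+a_{i-1},\qquad\theta_i=\theta\big(L,(-1)^{i-1}\alpha_i\big).$$
We show by induction that every matching is the identity and $m_i=\theta(L,(-1)^{i-1}a_i/i)$. This holds for $i=1$. For $i\ge2$, put $\beta_i=a_{i-1}/(i-1)=1/(2(i+3))$. By the tangent addition formula, the angle between $(L,\alpha_i)$ and $(L,-\beta_i)$ is smaller than $\pi/p$ if
$$\alpha_i+\beta_i+\alpha_i\beta_i/L^2<1.$$
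This inequality holds because $L^2\ge1/3$, $\alpha_i<1$, and
$$1-\alpha_i=\frac2{i+4}+\frac2{i+3}>4\beta_i.$$
The matching is thus the identity, and averaging gives the formula for $m_i$.

Take $c=\theta(L,1)$, whose orbit contains $\theta(L,-1)$. Then
$$\operatorname{dist}(\theta_i,c)\le\sqrt p\,(1-\alpha_i)\le\frac{4\sqrt p}{i+3},\qquad F(c)\le\frac{16p}{3}.$$
However, $m_N\to\theta(L,0)$, which is at distance $\sqrt p$ from the orbit of $c$. Equation (14) gives $F(m_N)\ge(1-o(1))pN$, and hence $\Gamma_N\ge(3/16-o(1))N$. □

### A.4 RANDOM MERGE ORDER

The proof uses the one-step comparison behind gradient methods for barycenters (Zemel & Panaretos, 2019; Chewi et al., 2020), applied to the inputs not yet merged.

**Proof of Theorem 6.1.** For $1\le j<N$, let $f_j$ be the mean of $\operatorname{dist}(m_j,\theta)^2$ over the $N-j$ remaining inputs. The next input is uniform among them, so $\mathbb E\,\ell_{j+1}^2=\mathbb E f_j$. By (5),
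$$\mathbb E[Ns_N^2]=\sum_{i=2}^N\Big(1-\frac1i\Big)\mathbb E\,\ell_i^2\le\sum_{j=1}^{N-1}\mathbb E f_j. \tag{15}$$

Let $y_1,\dots,y_N$ be the inputs aligned to a minimizer of $F$, and let $\bar y$ be their mean. Then
$$\mathbb E f_1\le\frac{\sum_{a\ne b}\|y_a-y_b\|^2}{N(N-1)}=\frac{2\sum_a\|y_a-\bar y\|^2}{N-1}\le\frac{2F_*}{N-1}.$$

Fix $2\le j\le N-1$ and condition on the first $j-1$ steps. Align each of the $k=N-j+1$ remaining inputs to $m_{j-1}$, obtaining points $m_{j-1}+v_b$. If input $a$ comes next, then $m_j=m_{j-1}+v_a/j$. Its distance to input $b$ is at most $\|v_b-v_a/j\|$. Moreover,
$$\sum_{a\ne b}\langle v_a,v_b\rangle=\Big\|\sum_av_a\Big\|^2-kf_{j-1}\ge-kf_{j-1}.$$
The conditional expectation of $f_j$ is therefore at most
$$\frac1{k(k-1)}\sum_{a\ne b}\Big\|v_b-\frac{v_a}{j}\Big\|^2\le\Big(1+\frac1{j^2}+\frac2{j(N-j)}\Big)f_{j-1}.$$

The factor on the right is at most $(1+j^{-2})\exp\big(\frac2{j(N-j)}\big)$. Euler's product for $\sinh$ and partial fractions give
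$$\prod_{j\ge2}\Big(1+\frac1{j^2}\Big)=\frac{\sinh\pi}{2\pi},\qquad\sum_{j=1}^{N-1}\frac2{j(N-j)}\le\frac{4(1+\log N)}N.$$
Thus, for every $j<N$,
$$\mathbb E f_j\le\frac{F_*}{N-1}\cdot\frac{\sinh\pi}{\pi}\exp\!\Big(\frac{4(1+\log N)}N\Big).$$
Substituting into (15) and using $F(m_N)\le Ns_N^2$ completes the proof. □
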